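# How Far Can Policy Iteration Be Smoothed? An Exact Criterion for Averaging Past $Q$-Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nanda and Chen (2026) showed that natural policy gradient is a regularized form of policy iteration applied to a running average of past $Q$-functions. We determine which other averages can take the place of the running average. The answer is a sign condition on the weights and on the inverse of the weight matrix.

When the condition holds, their convergence bound extends to the new weights, although their monotone improvement lemma extends to none of them. When it fails, for arbitrary real weights that are positive on the latest $Q$-function, a nearly optimal policy can become nearly as bad as possible in a fixed number of iterations. For time-invariant averages we prove a zero–one law. Either the method converges on every MDP, or there are three-action MDPs on which its optimality gap eventually stays above $(1-\epsilon)/(1-\gamma)$ forever, despite exact policy evaluation. In particular, $Q$-functions may be averaged twice but not three times. Heavy-ball momentum is safe, whereas sliding windows, optimism, and a critic that is one iteration old are not.

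## 1 Introduction

Many algorithms for Markov decision processes (MDPs) choose the next policy from a combination of earlier $Q$-functions. Policy iteration (PI) uses only the latest one. Natural policy gradient (NPG) accumulates all of them (Kakade, 2001). Momentum, optimism, delayed critics and finite buffers all change the weights in this combination.

Nanda and Chen (2026) placed PI and NPG in a single family, *doubly smoothed policy iteration* (DSPI), which takes a regularized greedy step with respect to a running average. They proved that DSPI improves monotonically, and deduced geometric convergence with distribution-free constants. Their formulation separates the averaging rule from the mirror map, and so raises a question that is hard to see from the optimization viewpoint: *for which weights does the theory remain true?*

Averaging the values of good policies might seem harmless, but it is not. The averaged value of a state can exceed the averaged value of every sensible action there. A costly action that merely returns to the state then looks best. We identify the weights that exclude this effect, and show that for all other time-invariant averages it can sustain itself indefinitely. Our contributions are as follows.

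- **An Exact Criterion.** Write each $Q^{\pi_k}$ as a linear combination of the averages. We call non-negative weights *admissible* if only the average used to select $\pi_k$ can have a negative coefficient. The DSPI bound extends to all admissible weights (Theorem 4.1). Among time-varying weights of either sign that are positive on the latest iterate, no others admit a horizon-free bound of this form. Monotone improvement holds only for the weights of DSPI itself (Theorem 4.2).

- **A Zero–One Law.** For a time-invariant average, the supremum over MDPs of $\liminf_k(1-\gamma)\|V^*-V^{\pi_k}\|_\infty$ is $0$ if the weights are admissible and $1$ otherwise (Theorem 4.3). The lower bound uses three actions and the standard initialization. It holds for every bounded regularizer and every bounded temperature schedule.

- **Consequences for Familiar Updates.** Exponential averaging of order $\alpha$ converges on all MDPs exactly when $1\le\alpha\le2$. Every finite window with two or more positive weights fails. With the stepsizes of Nanda and Chen, optimistic NPG and NPG with a one-step delay also fail (Corollary 4.4).

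### 1.1 Related Literature

**Lower Bounds for Exact Methods.** Johnson et al. (2023) showed that the rate $\gamma^k$ is optimal for policy mirror descent in its early iterations. Barua and Khodadadian (2026) gave a tight iteration bound for constant-step NPG in finite-horizon problems. Zhong and Ye (2026) gave exponential lower bounds for PI on deterministic MDPs. These results limit the speed of convergent methods. Ours determine whether a method converges at all.

**Other Averaging Rules.** The closest result is due to Davey et al. (2025). They truncate the geometric average in entropy-regularized mirror descent and prove convergence when the memory exceeds a threshold that depends on $\gamma$. Chelu and Precup (2024) study lookahead and extragradient updates, and propose an optimistic update without analyzing its convergence. To our knowledge, no necessary and sufficient condition on the weights has appeared.

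**Ideas Used in the Proofs.** Following the regularized leader has non-negative regret (Gofer and Mansour, 2016; see also Guzmán et al., 2021). Lemma A.1 extends this fact to admissible weights. Our clock is a variant of the usual chain on which improvement advances one state at a time, as in Johnson et al. (2023). The accumulation of small losses along a chain is familiar from approximate PI (Bertsekas and Tsitsiklis, 1996, Section 6.2). There an adversary supplies evaluation errors, whereas here the algorithm must mislead itself with exact values.

## 2 Background

Consider a finite MDP $(\mathcal S,\mathcal A,p,\mathcal R,\gamma)$ with rewards in $[0,1]$. The $Q$-function $Q^\pi$ is the fixed point of the monotone $\gamma$-contraction

$$[\mathcal H^\pi(Q)](s,a)=\mathcal R(s,a)+\gamma\sum_{s'}p(s'\mid s,a)\,\pi(s')^\top Q(s'),$$

and $V^\pi(s)=\pi(s)^\top Q^\pi(s)$. For a sequence of policies we write $Q_k=Q^{\pi_k}$, $V_k=V^{\pi_k}$ and $e_k=\|V^*-V_k\|_\infty$. Always $e_k\le1/(1-\gamma)$.

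Let $\nu\ge0$ be a continuous concave function on $\Delta(\mathcal A)$ with maximum $\nu_{\max}$. DSPI uses the running average

$$\bar Q_{k+1}=(1-\beta_k)\bar Q_k+\beta_kQ_k,\qquad \beta_0=1,\quad\beta_k\in(0,1].\tag{1}$$

It starts at a maximizer of $\nu$, and $\pi_k(s)$ maximizes $\mu^\top\bar Q_k(s)+\tau\prod_{j=1}^{k-1}(1-\beta_j)\nu(\mu)$. Nanda and Chen (2026, Sections 4.1 and 5) prove that $Q_k\le Q_{k+1}$ and that, when $\beta_k=\beta$ for $k\ge1$,

$$e_k\le(1-(1-\gamma)\beta)^{k-1}(\gamma e_0+\tau\nu_{\max}).\tag{2}$$

When $\nu$ is the entropy, $\beta<1$ and $\tau=1/\alpha_0$, this is NPG with stepsizes $\alpha_k=\beta\alpha_0(1-\beta)^{-k}$ for $k\ge1$.

## 3 Doubly Smoothed Policy Iteration with General Weights

A *scheme* is a real array $(w_{k,i})_{0\le i<k}$ with $\sum_iw_{k,i}=1$ for each $k\ge1$. For any sequence $x$, put $\bar x_k=\sum_{i<k}w_{k,i}x_i$.

**Algorithm 1.**

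1. Choose $\tau\ge0$ and $\pi_0(s)\in\arg\max_\mu\nu(\mu)$ for all $s$.
2. For $k=1,2,\dots$, set $\eta_k=\tau|w_{k,0}|$ and choose
$$\pi_k(s)\in\arg\max_{\mu\in\Delta(\mathcal A)}\{\mu^\top\bar Q_k(s)+\eta_k\nu(\mu)\}\quad\text{for all }s.$$

For the scheme (1), this is DSPI. We call a scheme *prompt* if $w_{k,k-1}>0$ for all $k$. Its matrix is then triangular and invertible, so there are unique coefficients with

$$x_k=\sum_{l=1}^{k+1}c_{k,l}\,\bar x_l\quad\text{for every sequence }x.\tag{3}$$

They satisfy $\sum_lc_{k,l}=1$ and $c_{k,k+1}=1/w_{k+1,k}>0$.

**Definition 3.1.** A scheme is *admissible* if it is prompt, all $w_{k,i}\ge0$, and $c_{k,l}\ge0$ whenever $l<k$.

The schemes (1) are exactly the admissible schemes with $c_{k,l}=0$ for all $l<k$.

**Heavy-Ball NPG.** Let $\pi_k$ be the softmax of $\theta_k$, where $\theta_0=0$ and

$$\theta_{k+1}=\theta_k+\alpha_kQ_k+\omega_k(\theta_k-\theta_{k-1}),$$

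with arbitrary $\alpha_k>0$ and $\omega_k\ge0$, and $\omega_0=\omega_1=0$. Then $\theta_k=\Lambda_k\bar Q_k$ for a prompt non-negative scheme and scalars $\Lambda_k>0$. The temperature is $1/\Lambda_k=w_{k,0}/\alpha_0$, so this is an instance of Algorithm 1. It is admissible, because the only possibly nonzero $c_{k,l}$ with $l<k$ is $c_{k,k-1}=\omega_k\Lambda_{k-1}/\alpha_k$.

**Time-Invariant Averages.** A *kernel* is a probability distribution $(w_j)_{j\ge1}$. It defines the scheme

$$\bar x_k=\sum_{j\ge1}w_jx_{k-j},\qquad x_i:=x_0\ \text{ for }i<0.$$

We use the same sum for two-sided sequences, and set $w_j=0$ for $j\le0$. If the support has greatest common divisor $D>1$, a run splits into $D$ interleaved runs of the kernel $(w_{Dj})_j$. We therefore assume $D=1$. Let $d$ be the least point of the support, and define formal series

$$W(z)=\sum_{j\ge d}w_jz^j,\qquad\frac1{W(z)}=\sum_{i\ge-d}c_iz^i,$$

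with $c_i=0$ for $i<-d$.

**Proposition 3.2.** *A kernel is admissible if and only if $c_i\ge0$ for all $i\ne0$.*

*Proof.* If $d\ge2$, the scheme is not prompt. Let $j$ be the least support point not divisible by $d$. Then $c_{j-2d}=-w_j/w_d^2<0$ and $j\ne2d$, so both conditions fail.

Let $d=1$. Inverting the convolution for the sequence $x-x_0$ gives $c_{k,l}=c_{k-l}$ for $l\ge2$ and $c_{k,1}=1-\sum_{i\le k-2}c_i$. Thus admissibility implies the sign condition.

Conversely, assume the sign condition and put $S_n=\sum_{j\le n}w_j$. Then $\sum_ic_iS_{n-i}=1$ for $n\ge0$. For $k\ge2$, drop the non-negative terms with $i>k-2$ and let $n\to\infty$. This gives $c_{k,1}\ge0$. $\square$

## 4 Analysis

We give the guarantee for admissible weights first, and then the two lower bounds. Theorem 4.3 is proved in Section 5, and the other results in Appendix A.

### 4.1 Convergence for Admissible Weights

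**Theorem 4.1.** *For an admissible scheme and any MDP, Algorithm 1 satisfies $V_k\ge\bar V_k\ge V_0$ and*

$$e_k\le r_k(\gamma e_0+\tau\nu_{\max}),\qquad r_k:=w_{k,0}+\gamma\sum_{i=1}^{k-1}w_{k,i}r_i\le1,$$

*for all $k\ge1$. If $w_{k,i}\to0$ as $k\to\infty$ for each fixed $i$, then $r_k\to0$.*

For the scheme (1), $r_k=\prod_{j=1}^{k-1}(1-(1-\gamma)\beta_j)$, which recovers (2) exactly.

### 4.2 Necessity for Arbitrary Weights

**Theorem 4.2.** *Consider a prompt scheme, with weights of either sign, and let $\nu\equiv0$.*

1. *If the scheme is not admissible, there is an iteration $K$ with the following property. For every $\epsilon\in(0,1)$ and all $\gamma$ sufficiently close to $1$, some MDP with $K+2$ states and three actions has a deterministic $\pi_0$ for which*
$$e_0\le\frac{\epsilon}{1-\gamma}\qquad\text{and}\qquad e_K\ge\frac{1-\epsilon}{1-\gamma}.$$
2. *The inequality $Q_k\le Q_{k+1}$ holds for all $k$, all MDPs and all $\pi_0$ if and only if the scheme has the form (1).*

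Hence a prompt scheme admits a bound $e_k\le C_k(e_0+1)$, with constants $C_k$ independent of the MDP and of $\gamma$, exactly when it is admissible.

**Remark.** The kernel $w_1=w_2=1/2$ illustrates the mechanism. Suppose action 0 has value $0$ and is played initially, while action 1 has values $-8,6,-4,3$ at iterations $0,\dots,3$. The averages of action 1 at iterations $1,\dots,4$ are $-8,-1,1,-1/2$, so it is played only at iteration 3. At iteration 4 the averaged state value is $3/2$, which exceeds both averaged action values by more than $1$. When $\gamma$ is near $1$, a self-loop that costs $1$ per step is then selected.

### 4.3 A Zero–One Law for Time-Invariant Averages

Theorem 4.2 leaves open whether the algorithm later recovers. Our main result shows that it need not.

**Theorem 4.3.** *Fix a kernel.*

1. *If $c_i\ge0$ for all $i\ne0$, then Algorithm 1 satisfies $e_k\to0$ on every MDP. Moreover, $e_k\le\rho^k(e_0+\tau\nu_{\max}/\gamma)$ for every $\rho\in(0,1)$ with $\gamma W(1/\rho)\le1$.*
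2. *Otherwise, fix $\epsilon\in(0,1)$, $\zeta\ge0$ and a distribution $\mu_0$ on three actions. For all $\gamma$ sufficiently close to $1$, there is a three-action MDP on which every policy sequence with*
$$\pi_0(s)=\mu_0,\qquad\pi_k(s)^\top\bar Q_k(s)\ge\max_a\bar Q_k(s,a)-\zeta\quad(k\ge1,\ s\in\mathcal S)\tag{4}$$
*satisfies $e_k\ge(1-\epsilon)/(1-\gamma)$ for all sufficiently large $k$. The number of states does not depend on $\gamma$ or $\zeta$.*

Condition (4) covers Algorithm 1 started from the same maximizer of $\nu$ in every state. It also covers any other bounded temperature schedule, with $\zeta=\nu_{\max}\sup_k\eta_k$.

Some restriction on $\gamma$ is necessary. For $\nu\equiv0$, the standard bound on the loss of a greedy policy gives $e_k\le2\gamma\bar e_k/(1-\gamma)$, so every kernel converges when $\gamma<1/3$.

### 4.4 Examples

**Corollary 4.4.**

1. *A composition of $n\ge1$ running averages with constant stepsizes $\beta^{(i)}\in(0,1)$ has $W(z)=z\prod_{i=1}^n\frac{\beta^{(i)}}{1-(1-\beta^{(i)})z}$. It converges on all MDPs if and only if $n\le2$.*
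2. *For $\beta\in(0,1)$ and real $\alpha>0$, the kernel $W(z)=z\bigl(\frac{\beta}{1-(1-\beta)z}\bigr)^\alpha$ converges on all MDPs if and only if $1\le\alpha\le2$.*
3. *Theorem 4.3(2) applies to every finitely supported kernel with at least two positive weights.*
4. *With the NPG stepsizes of Section 2, it also applies to the softmax policies of*
$$\theta_k=\sum_{i<k}\alpha_iQ_i+\alpha_kQ_{k-1}\quad\text{(optimism)},\qquad\theta_k=\sum_{i<k}\alpha_iQ_{\max(i-1,0)}\quad\text{(delay)}.$$

**Remark.** The admissible kernels still form an infinite-dimensional family. Take $q\in(0,1)$ and $f_1\ge f_2\ge\dots\ge0$ with $\sum_if_iq^i<1$. Then $W(z)\propto z(1-qz)^{-1}(1-\sum_if_iq^iz^i)^{-1}$ is admissible, because $c_i$ is a positive multiple of $f_i-f_{i+1}$ for $i\ge1$.

## 5 Proof of Theorem 4.3

Part (1) follows from Proposition 3.2 and Theorem 4.1. For the rate, put $r_0=1/\gamma$. Then $r_k=\gamma\bar r_k$, and induction gives $r_k\le\rho^k/\gamma$.

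For part (2), we first find a signal that makes one state select a costly self-loop exactly once. We then arrange such states in a ring, where the losses of some states supply the signals of the others. A clock steers the algorithm from its initialization onto this periodic orbit. Finally, we amplify the gap.

### 5.1 Networks

A *network* has finitely many states, actions $\{0,1,2\}$, real rewards $b(s,a)$, and weights $P(s'\mid s,a)\ge0$. Each *mass* $\sigma(s,a)=\sum_{s'}P(s'\mid s,a)$ is less than $1$. Values are the unique solution of

$$Q^\pi=b+PV^\pi,\qquad V^\pi(s)=\pi(s)^\top Q^\pi(s).$$

They lie between the smallest and the largest of the *payoffs* $b(s,a)/(1-\sigma(s,a))$. Denote these extremes by $R_-$ and $R_+$, and assume $R:=R_+-R_->0$.

A run is *strict* if there is $\delta>0$ such that, for every $k\ge1$ and every $s$, the policy $\pi_k$ plays a single action whose score $\bar Q_k(s,\cdot)$ exceeds the other two by at least $\delta$. A *strict cycle* is a two-sided periodic policy sequence with this property for all $k\in\mathbb Z$.

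**Lemma 5.1.** *Let $\sigma_*$ be the largest mass of a network. For $\gamma\in(\sigma_*,1)$ put*

$$\kappa=\frac{\gamma-\sigma_*}{1-\sigma_*},\qquad\Gamma=\frac{\kappa}{(1-\gamma)R}.$$

1. *There is an MDP with two additional absorbing states whose $Q$-functions on the network states are $\Gamma(Q^\pi-R_-)$.*
2. *Fix a kernel, a strict run $(\pi_k)$ from $\mu_0$, and numbers $\zeta\ge0$ and $\epsilon'>0$. If $\gamma$ is close enough to $1$, every sequence $(\pi'_k)$ satisfying (4) in this MDP has network values with $\|V^{\pi'_k}-V^{\pi_k}\|_\infty\le\epsilon'$ for all $k$.*

*Proof.* (1) Add a good absorbing state with reward $1$ and a bad one with reward $0$. All other rewards are $0$. From $(s,a)$, move to $s'$ with probability $P(s'\mid s,a)/\gamma$, and to the good state with probability

$$\frac{\kappa\,(b-(1-\sigma)R_-)}{\gamma R}\in\Bigl[0,\frac{\kappa(1-\sigma)}\gamma\Bigr].$$

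These probabilities sum to at most $(\sigma_*+\kappa(1-\sigma_*))/\gamma=1$. Send the remainder to the bad state. Substitution verifies the Bellman equation for $\Gamma(Q^\pi-R_-)$.

(2) Let $\delta$ be the margin of the run. By uniform continuity, there is $\rho>0$ such that policies within total variation $\rho$ in each state have network functions $Q$ and $V$ within $\min(\epsilon',\delta/4)$. Suppose $\pi'_i$ is within $\rho$ of $\pi_i$ for all $i<k$. Then the action of $\pi_k$ leads the MDP scores of the primed run by at least $\Gamma\delta/2$. By (4), $\pi'_k$ gives the other actions probability at most $2\zeta/(\Gamma\delta)$. This is at most $\rho$ for $\gamma$ near $1$, independently of $k$, which completes the induction. $\square$

### 5.2 Triggering a Single Self-Loop

In the next lemma, $x_k$ is the value of action 1 relative to action 0, and $v_k$ is what the greedy choice between them earns.

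**Lemma 5.2.** *Suppose $c_i<0$ for some $i\ne0$. There is a finitely supported $g:\mathbb Z\to\mathbb R$ such that $x=g-1$ and $v_k=x_k\mathbb 1[\bar x_k>0]$ satisfy:*

- *(a) $\bar x_k\ne0$ for all $k$;*
- *(b) $\bar x_0<0$ and $\bar v_0>1$;*
- *(c) $\bar v_k<1+\max(0,\bar x_k)$ for all $k\ne0$.*

*Proof.* For $k\le-d$ set $g_k=2c_{k+d}-Ac_{k+d+i}$, where $A>0$. Since $c$ is the convolution inverse of $w$,

$$\bar g_k=2\cdot\mathbb 1[k=-d]-A\cdot\mathbb 1[k=-d-i]\qquad(k\le0).$$

Thus $\bar x_{-d}=1$, and $\bar x_k\le-1$ for all other $k\le0$. We have $x_{-d}=2c_0-Ac_i-1$, so we can fix $A$ with $w_dx_{-d}>1$. Then $\bar v_0=w_dx_{-d}>1$, and $\bar v_k=0$ for $k<0$. This gives (a)–(c) for $k\le0$.

Choose $J\ge1$ such that $w_{k+d}x_{-d}<1/2$ for all $k>J$. For $k=1,\dots,J$ in turn, we choose $g_{k-d}$. At that point $\bar x_{k-d}$ is determined and nonzero. The only undetermined terms of $\bar x_k$ and $\bar v_k$ are $w_dx_{k-d}$ and $w_dv_{k-d}$.

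- If $\bar x_{k-d}<0$, then $v_{k-d}=0$. Take $g_{k-d}$ so large that $\bar x_k>\max(0,\bar v_k)$.
- If $\bar x_{k-d}>0$, then $v_{k-d}=g_{k-d}-1$. Take $g_{k-d}\le0$ so negative that $\bar x_k<0$ and $\bar v_k<0$.

Either choice gives (a) and (c) at time $k$. Set all later values of $g$ to zero. For $k\ne-d$ we now have $g_k\le0$ whenever $\bar x_k>0$, and hence $v_k\le0$. Therefore $\bar v_k\le w_{k+d}x_{-d}<1/2$ for $k>J$, which proves (c).

To obtain (a) for $k>J$, multiply $g$ by a factor close to $1$ that avoids the countable set $\{1/\bar g_k:\bar g_k\ne0\}$. Only finitely many of the strict inequalities with $k\le J$ involve $g$, so they persist. The bound for $k>J$ persists with $1$ in place of $1/2$. $\square$

### 5.3 A Periodic Orbit

For a summable sequence $f$, let $f^N_k=\sum_{n\in\mathbb Z}f_{k+nN}$. We identify $N$-periodic sequences with the convolution algebra $\ell^1(\mathbb Z_N)$, whose identity is the unit impulse $\mathbf 1_0$.

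**Lemma 5.3.** *Suppose $c_i<0$ for some $i\ne0$. For all large $N$, some network on the states $\mathbb Z_N$ has a strict cycle with $V_k(s)=\psi_{k-s}$, where $\psi$ is invertible in $\ell^1(\mathbb Z_N)$.*

*Proof.* Take $g,x,v$ from Lemma 5.2. Since $\bar x_k\to-1$ as $|k|\to\infty$, only finitely many $\bar x_k$ are positive, and $v$ has finite support. Let $a_0=2$, and let $a_k=\mathbb 1[\bar x_k>0]$ for $k\ne0$. Choose $L>1$ so large that, with $\lambda=1-1/L$,

$$\lambda\bar v_0>1\qquad\text{and}\qquad L\ge\|v\|_1+3\|g\|_1.$$

Put $u=v-L\mathbf 1_0$. Then $\bar u_0=\bar v_0$, and $\lambda\bar u_k\le\max(0,\bar v_k)$ for every $k$. By (a)–(c), $a_k$ is the unique maximizing index of

$$(0,\ \bar g_k-1,\ \lambda\bar u_k-1).\tag{5}$$

The margin is uniform in $k$, because (5) tends to $(0,-1,-1)$ as $|k|\to\infty$. Also, since $v_0=0$ and $-\lambda L-1=-L$,

$$\text{the entry with index }a_k\text{ of }(0,\ g_k-1,\ \lambda u_k-1)\text{ equals }u_k.\tag{6}$$

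Averaging commutes with periodization, and $\bar g$ and $\bar u$ are summable. Hence periodizing $g$ and $u$ changes (5) by $o(1)$ as $N\to\infty$, uniformly over $|k|\le N/2$. Fix $N$ so large that the maximizers are unchanged and the supports of $g,u,v,a$ lie in $|k|<N/2$. From now on, regard these sequences as $N$-periodic. Statement (6) remains true.

By the Neumann series, $u$ is invertible and $\|u^{-1}\|_1\le1/(L-\|v\|_1)$. So $G=g*u^{-1}$ has $\|G\|_1\le1/3$. Its entries can be negative, so it cannot serve directly as a vector of transition weights. Define instead

$$P_0=\sum_{n\ge1}|G|^{*n},\qquad P_1=P_0+G-G*P_0,\qquad P_2=\lambda\mathbf 1_0+(1-\lambda)P_0.$$

We have $\|P_0\|_1\le1/2$, and hence $\|P_2\|_1<1$. From $P_0=|G|+|G|*P_0$ we obtain

$$P_1=(|G|+G)+(|G|-G)*P_0\ge0,\qquad\|P_1\|_1\le2\|G\|_1\le2/3.$$

Define the network by $P(s+r\mid s,a)=P_a(r)$, with rewards $(0,-1,-1)$ in every state.

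Let $\psi=(\mathbf 1_0-P_0)^{-1}*u$, which is invertible, and let $y=P_0*\psi$. Then

$$\psi=y+u,\qquad P_1*\psi=y+G*u=y+g,\qquad P_2*\psi=y+\lambda u.$$

Substitute $V(s)=\psi_{k-s}$ into $b+PV$. With $n=k-s$, the three action values at $s$ are

$$(y_n,\ \ y_n+g_n-1,\ \ y_n+\lambda u_n-1).$$

By (6), action $a_n$ has value $y_n+u_n=\psi_n$. Thus $s\mapsto\psi_{k-s}$ is the value function of the policy $\pi_k(s)=a_{k-s}$. By (5), these policies form a strict cycle. $\square$

### 5.4 Reaching the Orbit

We next build states whose values jump at prescribed times. The lemma is stated for general schemes, because Theorem 4.2 also uses it.

**Lemma 5.4 (Clock).** *Let $T\le\infty$, and suppose $w_{k,i}\ge0$ for $k\le T$. Let $\mathcal T$ be a finite set of integers in $[1,T]$ that contains $1$. Assume that every other $t\in\mathcal T$ has a predecessor $t'<t$ in $\mathcal T$ with the following property: whenever $f$ is bounded and non-decreasing with $f_{t'-1}<f_{t'}$, the sequence $(\bar f_k)_{1\le k\le T}$ is non-decreasing and $\bar f_{t-1}<\bar f_t$.*

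*Then a network with states $(o_t)_{t\in\mathcal T}$ has a run from $\mu_0$ that is strict up to time $T$ and satisfies*

$$V_k(o_t)=-B_t\bigl(\mathbb 1[k<t]+\chi_t\mathbb 1[k=0]\bigr)\qquad(0\le k\le T).$$

*Here $\chi_t\ge0$ and $\chi_1=0$. All $\chi_t$ vanish if $\mu_0$ always plays action 0. The numbers $B_t>0$ can be made arbitrarily large without changing the $\chi_t$.*

*Proof.* The state $o_1$ has no successors. Give reward $0$ to one action $a$ with $\mu_0(a)<1$, and reward $-1$ to the others.

For $t>1$, let action 1 have reward $0$ and weight $1/2$ on $o_{t'}$. Its value is $f_k=V_k(o_{t'})/2$. By the hypothesis, we can choose $B_t$ with $\bar f_{t-1}<-B_t<\bar f_t\le0$. Actions 0 and 2 have no successors, and have rewards $-B_t$ and $-B_t-1$.

The greedy action is 0 for $1\le k<t$. It is 1 for $t\le k\le T$, and then $f_k=0$. Since $f_0=\bar f_1<-B_t$, we have $V_0(o_t)\le-B_t$, with equality if $\mu_0$ plays action 0. Scaling all rewards scales every $B_t$. $\square$

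**Lemma 5.5.** *Fix a kernel and $\mu_0$. Any network with a strict cycle can be enlarged so that it has a strict run from $\mu_0$ whose values on the original states equal those of the cycle for all large $k$.*

*Proof.* Let $\sigma_*$ be the largest mass. Add a state with rewards $(0,-1,-1)$ and self-loops of weight $\sigma_*$. Direct enough weight to it that every mass equals $\sigma_*$. The cycle extends with action 0 and value $0$ at the new state. Denote it by $(\pi^\circ_k,Q^\circ_k)$.

Adding a constant to all rewards now adds a constant to all action values. Write $h\equiv h'$ when two arrays indexed by $(s,a)$ differ by a constant.

The support of the kernel has greatest common divisor $1$. So there is $t_0\ge2$ such that every $t\ge t_0$ is $1$ plus a sum of support points. Define target arrays

$$U_k(s,a)=\rho a\quad(k<t_0),\qquad U_k=Q^\circ_k\quad(k\ge t_0).$$

For $k\ge1$, the coefficient of $\rho$ in $\bar U_k(s,a)-\bar U_k(s,a')$ is $(a-a')\sum_{j>k-t_0}w_j$. When this sum vanishes, $\bar U_k=\bar Q^\circ_k$. Hence, for $\rho$ outside a countable set, every $\bar U_k$ has a unique greedy policy $\pi_k$. Fix such a $\rho$, and let $\pi_0$ play $\mu_0$.

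Since $\bar U_k-\bar Q^\circ_k\to0$, the margins are bounded away from zero, and there is $t_1\ge t_0$ with $\pi_k=\pi^\circ_k$ for $k\ge t_1$. Put

$$h_k(s,a)=U_k(s,a)-b(s,a)-\sum_{s'}P(s'\mid s,a)\,\pi_k(s')^\top U_k(s').$$

Then $U_k$ is the $Q$-function of $\pi_k$ for the rewards $b+h_k$. For $k\ge t_1$ we have $h_k=0$. For $k<t_0$, neither $\pi_k$ nor $U_k$ depends on the state, so $h_k\equiv h_0$. Choose non-negative arrays $H_t\equiv h_t-h_{t-1}$ for $t_0\le t\le t_1$. Telescoping gives

$$h_k\equiv-\sum_{t=t_0}^{t_1}H_t\,\mathbb 1[k<t]\qquad(k\ge0).$$

For a kernel, $\bar f_t-\bar f_{t-1}=\sum_jw_j(f_{t-j}-f_{t-j-1})$. So $t'$ is a predecessor of $t$ whenever $w_{t-t'}>0$. Lemma 5.4, with $T=\infty$, therefore provides a clock containing $o_1$ and $o_{t_0},\dots,o_{t_1}$.

Choose $H_1\ge0$ with $H_1\equiv-\sum_{t=t_0}^{t_1}\chi_tH_t$. Give each pair $(s,a)$ the additional weight $H_t(s,a)/B_t$ on $o_t$, for $t=1$ and for $t_0\le t\le t_1$. For large $B_t$, all masses stay below $1$.

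At time $k$, the clock contributes an array that is $\equiv h_k$, and is exactly zero for $k\ge t_1$. Outside the clock, the enlarged network thus has $Q^{\pi_k}\equiv U_k$, with equality for $k\ge t_1$. So $(\pi_k)$, together with the run of the clock, is the required strict run. $\square$

### 5.5 Amplifying the Gap

**Lemma 5.6.** *Suppose $c_i<0$ for some $i\ne0$. For every $\epsilon\in(0,1/2)$, some network has a strict run from $\mu_0$ with $\|V^*-V_k\|_\infty\ge(1-2\epsilon)R$ for all large $k$.*

*Proof.* Apply Lemmas 5.3 and 5.5, with $N$ so large that $w^N_0<w^N_d$. For large $k$, the ring states then have values $V_k(s)=\psi_{k-s}$.

Choose $A$ with $Aw_0^N<1<Aw^N_d$ and $Aw^N_k\ne1$ for all $k$. On $\mathbb Z_N$, let $\xi=A\mathbf 1_0-1$, so that $\bar\xi_k=Aw^N_k-1\ne0$. The set $I=\{k:\bar\xi_k>0\}$ is nonempty and omits $0$. Thus $\xi=-1$ on $I$: the signal is negative whenever its average is positive.

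Since $\psi$ is invertible, $\xi$ is a convolution of $\psi$ with some real sequence. Add a constant to that sequence and rescale it. This gives $F\ge0$ with $\|F\|_1\le\epsilon$, and constants $b_0$ and $\delta>0$, such that

$$b_0+F*\psi=\delta\xi.$$

Fix $J\ge2$ and put $\lambda=1-1/J$. We attach layers of states $(j,s)$, for $1\le j\le J$ and $s\in\mathbb Z_N$. No earlier state has weight on a new one. Inductively, the mean value of layer $j$ will equal a constant $-m_j\le0$ for all large $k$, with $m_0=0$. The actions at $(j,s)$ are as follows.

- Action 0 has reward $0$ and weight $\lambda/N$ on each state of layer $j-1$. It has no successors when $j=1$.
- Action 1 has reward $b_0-\lambda m_{j-1}-\iota_j$ and weight $F(r)$ on the ring state $s+r$.
- Action 2 is a copy of action 1 with reward lower by $1$.

Choose $0<\iota_j<\delta\min_k|\bar\xi_k|$ outside the countable set of values that cause a tie at some time.

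For large $k$, action 0 has value $-\lambda m_{j-1}$, and action 1 exceeds it by $\delta\xi_{k-s}-\iota_j$. The difference of their scores is therefore $\delta\bar\xi_{k-s}-\iota_j+o(1)$. So the run remains strict, and eventually action 1 is played exactly when $k-s\in I$. This completes the induction, with

$$m_j=\lambda m_{j-1}+\frac{|I|}N(\delta+\iota_j).$$

It follows that $m:=\max_jm_j\ge\delta J(1-\lambda^J)/N\ge\delta J/(2N)$. Playing action 0 throughout the layers has value $0$, so $V^*\ge0$ there. Hence $\|V^*-V_k\|_\infty\ge m$ for all large $k$.

Finally, action 0 in the layers has payoff $0$, and actions 1 and 2 have mass at most $\epsilon$. Therefore $R\le m/(1-\epsilon)+C$, where $C$ does not depend on $J$. Taking $J$ large proves the lemma. $\square$

*Proof of Theorem 4.3(2).* Apply Lemma 5.6 with $\epsilon/4$ in place of $\epsilon$, and then Lemma 5.1 with $\epsilon'=\epsilon R/4$. For all large $k$, every sequence satisfying (4) has

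$$e_k\ge\Gamma\,(1-3\epsilon/4)R=\frac{\kappa\,(1-3\epsilon/4)}{1-\gamma}.$$

The claim follows because $\kappa\to1$ as $\gamma\to1$. $\square$

## 6 Conclusion

The two main ingredients of the DSPI analysis have different limits. Monotone improvement singles out the running average. The convergence bound extends to the admissible weights and no further. Every other time-invariant average can keep the algorithm at nearly the largest possible optimality gap forever.

Two questions remain open. For time-invariant weights with negative entries, we prove a collapse at one iteration, but not permanent failure. We have also not determined the smallest discount factor at which a given inadmissible kernel fails.

# Appendix

## A Proofs of the Remaining Results

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *Fix a prompt scheme and $k\ge1$. Suppose $w_{k,i}\ge0$ for all $i$, and $c_{i,l}\ge0$ for $l<i<k$. Let $f_0,\dots,f_{k-1}$ be real functions on a set. Let $\mu_0$ be any point, and let $\mu_l$ maximize $\bar f_l$ for $1\le l\le k$. Then*

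$$\sum_{i<k}w_{k,i}f_i(\mu_i)\le\bar f_k(\mu_k).$$

*Proof.* Put $M_l=\bar f_l(\mu_l)$. By (3), for $i<k$,

$$f_i(\mu_i)=\sum_lc_{i,l}\bar f_l(\mu_i)\le\sum_lc_{i,l}M_l.$$

Indeed, the terms with $l=i$ are equal, and all other coefficients are non-negative. Multiply by $w_{k,i}$ and sum over $i$. The two triangular matrices are inverses, so the right side becomes $M_k$. $\square$

Fix $s$. Apply the lemma with $\mu_i=\pi_i(s)$ and $f_i(\mu)=\mu^\top Q_i(s)+\tau\nu(\mu)\mathbb 1[i=0]$. Since $\pi_0(s)$ maximizes $\nu$,

$$\bar V_k(s)+\eta_k\nu_{\max}\le\pi_k(s)^\top\bar Q_k(s)+\eta_k\nu(\pi_k(s)).$$

Hence $\bar V_k(s)\le\pi_k(s)^\top\bar Q_k(s)$. Because $\bar Q_k=\mathcal R+\gamma p\bar V_k$, we get $\bar Q_k\le\mathcal H^{\pi_k}(\bar Q_k)$. Iterating this monotone contraction gives $\bar Q_k\le Q_k$. Therefore

$$V_k(s)\ge\pi_k(s)^\top\bar Q_k(s)\ge\bar V_k(s),$$

and $\bar V_k\ge V_0$ follows by induction. Moreover,

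$$V_k(s)\ge\pi_k(s)^\top\bar Q_k(s)\ge\max_a\bar Q_k(s,a)-\eta_k\nu_{\max}\ge V^*(s)-\gamma\bar e_k-\eta_k\nu_{\max}.$$

Thus

$$e_k\le w_{k,0}(\gamma e_0+\tau\nu_{\max})+\gamma\sum_{i=1}^{k-1}w_{k,i}e_i.$$

Induction gives the stated bound and $0\le r_k\le1$. If each column of $w$ tends to zero, then $\limsup r_k\le\gamma\limsup r_k$, so $r_k\to0$. $\square$

### A.2 Proof of Theorem 4.2

**Part (1).** Let $K\ge2$ be the least integer such that either $w_{K,j}<0$ for some $j$, or $c_{K-1,l}<0$ for some $l<K-1$. In the first case put $l=j+1$. Otherwise put $j=K-1$. In both cases $1\le l<K$, $l\ne j$, and $w_{K,j}c_{j,l}<0$.

By (3), we can choose $x_0,\dots,x_{K-1}$ such that $\bar x_l=-A$, $\bar x_j=1$ if $j\ge1$, and $\bar x_k=-1$ for all other $1\le k\le K$. Let $v_k=x_j\mathbb 1[k=j]$. As $A\to\infty$,

$$\bar v_K=w_{K,j}x_j=-Aw_{K,j}c_{j,l}+O(1).$$

Fix $A\ge1$ with $\bar v_K\ge2$. For $k<K$, apply Lemma A.1 to the two options with values $0$ and $x_i$. It gives $\bar v_k\le\max(0,\bar x_k)$. Hence, for $1\le k\le K$, the triple

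$$(0,\ \bar x_k,\ \bar v_k-1)\tag{7}$$

has a unique maximizing index, with margin at least $1$. That index is 1 for $k=j$, 2 for $k=K$, and 0 otherwise.

We next check that a clock is available. For any sequence $f$, equation (3) gives

$$c_{k,k+1}(\bar f_{k+1}-\bar f_k)=(f_k-\bar f_k)+\sum_{i<k}c_{k,i}(\bar f_k-\bar f_i).$$

If $f$ is non-decreasing, the minimality of $K$ and induction show that the right side is non-negative for $1\le k\le K-2$. It is positive when $f_{k-1}<f_k$. So Lemma 5.4 applies with $T=K-1$, $\mathcal T=\{1,\dots,K-1\}$ and $t'=t-1$. Start the clock with action 0, so that $V_k(o_t)=-B_t\mathbb 1[k<t]$ for $k<K$.

Add one state $s$ with the following actions.

- Action 0 has reward $0$ and weight $(x_t-x_{t-1})^-/B_t$ on each $o_t$.
- Action 1 has reward $x_{K-1}$ and weight $(x_t-x_{t-1})^+/B_t$ on each $o_t$.
- Action 2 has reward $-1$ and weight $\lambda<1$ on $s$.

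Fix the $B_t$ so large that the first two masses are below $1$. For $k<K$, actions 0 and 1 have values $y_k$ and $y_k+x_k$, where $y$ does not depend on $\lambda$. Let $\pi_0(s)$ be action 1 if $j=0$, and action 0 otherwise.

Suppose $V_i(s)=y_i+v_i$ for all $i<k$, where $k\le K$. Then the scores at $s$, minus $\bar y_k$, equal (7) up to $O(1-\lambda)$. By induction, for $\lambda$ near $1$ the run follows the maximizers of (7). In particular, $V_K(s)=-1/(1-\lambda)$.

As $\lambda\to1$, the values $V_0$ and all payoffs except that of action 2 at $s$ stay bounded. So $V^*$ stays bounded, and $R=1/(1-\lambda)+O(1)$. The network gap is thus $o(R)$ at time $0$ and $(1-o(1))R$ at time $K$. Fix $\lambda$ close to $1$, and apply Lemma 5.1(1) with $\gamma$ close to $1$. The resulting MDP has $K+2$ states.

**Part (2).** The "if" direction is the lemma of Nanda and Chen recalled in Section 2. For an inadmissible scheme, the example above has $Q_K(s,2)<Q_0(s,2)$.

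It remains to treat an admissible scheme with $c_{k,l}>0$ for some $l<k$. Choose $x_0,\dots,x_k$ with $\bar x_l=-A$, $\bar x_{k+1}=1$, and all other averages equal to $-1$. For large $A$, equation (3) gives $x_k<0$.

Build the same network with $K=k+1$, and start with action 0. By admissibility, the clock is now valid at all times, so $y_k=y_{k+1}=0$. For $\lambda$ near $1$, the state $s$ plays action 0 through time $k$ and action 1 at time $k+1$. Hence $V_{k+1}(s)=x_k<0=V_k(s)$, and $Q_{k+1}(s,2)<Q_k(s,2)$. Lemma 5.1(1) transfers this to an MDP. $\square$

### A.3 Proof of Corollary 4.4

In each case we check the sign condition of Theorem 4.3.

(1) Here $z/W(z)$ is a positive multiple of $\prod_i(1-(1-\beta^{(i)})z)$. Its coefficients alternate strictly in sign up to degree $n$. So $c_i\ge0$ for all $i\ne0$ when $n\le2$, and $c_2<0$ when $n\ge3$.

(2) For $i\ge1$, the coefficient $c_i$ is a positive multiple of $\prod_{j=0}^{i}(j-\alpha)$. Thus $c_1<0$ for $\alpha<1$, and $c_2<0$ for $\alpha>2$. All these products are non-negative for $1\le\alpha\le2$. The same sign pattern is known from the shifted Grünwald formula (Meerschaert and Tadjeran, 2004).

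(3) Let $M$ be the largest support point, and suppose $c_i\ge0$ for all $i\ge1$. For $n>M$, every term of $\sum_jw_jc_{n-j}=0$ is non-negative, so $c_{n-M}=0$. Then $1/W$ is a Laurent polynomial. This forces $W$ to be a monomial, a contradiction.

(4) Put $q=1-\beta$, and divide each $\theta_k$ by the sum of its coefficients. The resulting temperatures are bounded, so (4) holds. The optimistic update has the kernel $w_1=\beta(1+q)$ and $w_j=\beta q^j$ for $j\ge2$. Hence

$$c_1=\frac{w_2^2-w_1w_3}{w_1^3}=-\frac{\beta^2q^3}{w_1^3}<0.$$

The delayed update has $W(z)=\beta z^2/(1-qz)$, so $c_{-1}=-q/\beta<0$. $\square$
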